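# On the Price of Not Knowing the Number of Users in Decentralized Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coded caching, the caches are filled independently, before the number of active users is known. Yan, Tang and Chen showed that the standard decentralized scheme needs up to $1.5$ times the rate of the centralized scheme of Maddah-Ali and Niesen. This paper asks how much of that gap is unavoidable when files are long and the placement may be coded. First, for any chosen number $m$, we construct one decentralized placement that attains the centralized rate when $m$ users are active and never exceeds the standard decentralized rate for any number of users. Mixing such placements lowers $1.5$ to $4/3$ when there are at least as many files as users. Second, for large libraries and any fixed cached fraction in $(0,1)$, no decentralized placement, linear or not, attains the centralized rate for all numbers of users. This loss does not vanish for small caches. When half of the library is cached, the best possible ratio lies between $36/31$ and $1.21$. Finally, again for large libraries, we determine the simultaneously achievable rates exactly in several cases.

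## I. Introduction

Coded caching uses the memories of end users to reduce the peak load of a shared link. In the *placement phase*, each user stores some function of a library of files. In the *delivery phase*, the requests are revealed and the server broadcasts one signal that satisfies all of them.

Maddah-Ali and Niesen gave two schemes. Their *centralized* scheme [2] designs the caches jointly for a known set of users. Their *decentralized* scheme [3] fills the caches independently and works for any number of users. Yan, Tang and Chen [1] proved that the ratio of the two rates lies between $1$ and $1.5$, and that both ends are attained. Their theorem compares two particular schemes. It leaves open whether decentralization itself has a cost.

For uncoded placement the answer is known. Yu, Maddah-Ali and Avestimehr [4] showed that the placement of [3] is the best decentralized uncoded placement for all numbers of users at once. Coding can help: MDS precoding with a tuned code rate improves the decentralized rate [5], [6]. In the hotplug model of Ma and Tuninetti [7], the number of active users is known in advance but their identities are not. The work closest to ours is that of Tuninetti [8], who embeds the centralized scheme of [4] in this model using Reed–Muller codes. Uncertain user activity is also studied in [9].

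We consider the remaining requirement of [3], that one placement must serve an *unknown number* of users. We show that a guess of this number can be used at no risk. A correct guess gives the centralized rate, and a wrong guess gives at most the standard decentralized rate. We also show that, for large libraries, no placement attains the centralized rate for all numbers of users. To our knowledge, this is the first separation between decentralized and centralized caching that holds for arbitrary codes.

Three earlier ideas are used. The embedding for a known number of users in Section IV-B is an exterior-algebra counterpart of [8], and we claim no novelty for that step. Indexing subpackets by one digit per user is borrowed from the array codes of Ye and Barg [11]. The converse builds on the enhanced cut-set bound of [10] and on the use there of families of demands in which some requests stay fixed.

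Section II gives the model and the known rates, and Section III states the results. Section IV derives them from three lemmas, which are proved in the Appendix. Section V concludes.

## II. Network Model and Coded Caching Schemes

### A. Network Model

A server holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each and reaches the users over an error-free shared link. Each cache holds $MF$ bits. Throughout,
$$q=M/N\in(0,1),\qquad p=1-q,\qquad [n]=\{1,\dots,n\}.$$
A *decentralized scheme* has two phases.

1. In the placement phase, each user $k$ independently draws a seed from a common distribution. Its cache $Z_k$ is a fixed, arbitrary function of that seed and the library. Neither the distribution nor the function depends on the number of active users.
2. In the delivery phase, $K$ users become active and request one file each. Their seeds and requests are known to the server and to one another, and common randomness is allowed. The server broadcasts a signal, and each user decodes from this signal and its own cache.

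A *profile* $(R_K)_{K\ge1}$ is *achievable* if there is one scheme for each $F$ such that, for every fixed $K$ and every demand, $(R_K+o(1))F$ bits suffice with error probability $o(1)$ as $F\to\infty$. An extra user can always be simulated, so we consider only nondecreasing profiles. Their set $\mathcal R(N,q)$ is convex, because files can be split between schemes.

A tuple $(R_1,\dots,R_K)$ is *attainable* if it is a limit of initial segments of profiles in $\mathcal R(N,q)$ along a sequence $N\to\infty$, with $q$ fixed. This is the meaning of "large libraries" in this paper.

### B. The Centralized and Decentralized Schemes

Let $e$ denote the number of distinct files requested. When $t=Kq$ is an integer, define
$$r_C(K,e)=\frac{\binom K{t+1}-\binom{K-e}{t+1}}{\binom Kt},\qquad r_C(K)=r_C(K,K)=\frac{K-t}{t+1}.$$
For other $q$, interpolate linearly between consecutive integers $t$. Also define
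$$r_D(e)=\frac pq\,(1-p^e)=p+p^2+\dots+p^e .$$

**Theorem 1** (Centralized coded caching [2], [4]). *Split each file into equal parts indexed by the $t$-subsets of $[K]$, and let user $k$ store the parts whose index contains $k$. Then every demand can be served at rate $r_C(K,e)$. For nonintegral $Kq$, this rate is obtained by sharing the files between the two neighboring values of $t$.*

**Theorem 2** (Decentralized coded caching [3], [4]). *If each user stores a random fraction $q$ of the bits of each file, then every demand of any number of users can be served at rate $r_D(e)$.*

For $K\le N$, the result of [1] reads
$$1\le r_D(K)/r_C(K)\le1.5,$$
with equality on the right at $K=2$, $q=1/2$. We study the same ratio for the best decentralized scheme:
$$G(N,q)=\inf_{(R_K)\in\mathcal R(N,q)}\ \max_{K\le N}\frac{R_K}{r_C(K)},\qquad G(q)=\liminf_{N\to\infty}G(N,q).$$

## III. Main Results

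**Theorem 3.** *For every $N$, every $q\in(0,1)$ and every integer $m\ge1$, there is a decentralized scheme, with linear placement applied to each file separately, such that*

- *for every $K$, each demand of $K$ users is served at rate at most $r_D(e)$;*
- *for $K\le m$, each demand of $K$ users is served at rate at most $r_C(m,e)$.*

Note that $r_D(m)=\mathbb E[(m-\tau)/(\tau+1)]$ for $\tau\sim\mathrm{Binomial}(m,q)$. Strict convexity gives $r_C(m)<r_D(m)$ for $m\ge2$. Hence, for $N\ge2$, the best uncoded decentralized placement is dominated by a coded one at every cache size.

**Theorem 4.** *For every $q\in(0,1)$,*
$$1<G(q)\le 4/3 .$$
*At $q=1/2$,*
$$36/31\le G(1/2)<1.21 .$$
*Both upper bounds also hold for $G(N,q)$ at every finite $N$. Moreover,*
$$\liminf_{q\to0}G(q)>1 .$$

The lower bounds allow nonlinear codes and coding across files. The optimal centralized rate is at most $r_C(K)$, so they also hold relative to that optimum. At $q=1/2$, the worst case of [1], an overhead of more than $16\%$ is unavoidable for large libraries, while less than $21\%$ suffices.

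**Theorem 5.**

*(a) Let $q=1/2$. A nondecreasing tuple $(R_1,\dots,R_4)$ is attainable if and only if*
$$R_1\ge\tfrac12,\qquad R_2+2R_3\ge2,\qquad 5R_2+4R_4\ge6 .$$

*(b) Let $q=1/m$ and $K\ge m\ge2$. Every attainable tuple $(R_1,\dots,R_K)$ with $R_m=r_C(m)$ satisfies*
$$R_K\ge(m-1)\left(1-\tfrac12p^{K-m}\right).$$
*For $m=2$, a single scheme meets this bound, $R_K=1-2^{1-K}$, for all $K\ge2$.*

*(c) Let $K\ge2$ and $p\le1/(K-1)$. A nondecreasing tuple $(R_1,\dots,R_K)$ is attainable if and only if*
$$R_1\ge p,\qquad \sum_{k=2}^K(k-1)(R_k-p)\ge Kp-1 .$$

At $q=1/m$, Theorem 3 gives $R_K\le(m-1)(1-p^K)$. By part (b), for large libraries this is optimal up to a term exponentially small in $K$, among all schemes that attain the centralized rate for $m$ users.

## IV. Proofs of Theorems 3–5

### A. Preliminaries

To prove achievability, it suffices to give, for each $n$ and $\varepsilon>0$, a deterministic placement for $n$ users under which every subset is served without error at the claimed rate plus $\varepsilon$. Indeed, let each actual user draw one of the $n$ roles uniformly. Then $K$ users have distinct roles with probability at least $1-K^2/n$. Apply the placement to consecutive segments of the files, and let $n\to\infty$ and $\varepsilon\to0$ slowly with $F$. The claimed rates are continuous in $q$, so we may also take $q$ rational.

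Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$. Each construction uses finitely many matrices, so it can be run over a finite subfield.

Call a list $\varphi_1,\dots,\varphi_L$ of linear maps on a finite-dimensional $\mathbb F$-space $V$ *$q$-balanced* if
$$\sum_{b=1}^L\dim\varphi_b(U)\ge qL\dim U\quad\text{for every subspace }U\subseteq V,\tag{1}$$
with equality for $U=V$. Repeating all the maps equally often preserves this property.

In the *product placement* of a list for $n$ users, a file consists of arrays $(W(\mathbf b))_{\mathbf b\in[L]^n}$ with entries in $V$. User $k$ stores
$$\varphi_{b_k}(W(\mathbf b))\quad\text{for all }\mathbf b,\text{ in every array of every file}.$$
For a $q$-balanced list, this is a fraction $q$ of the library. The first lemma says that the standard decentralized rate needs nothing more than balance.

**Lemma 1.** *Take a $q$-balanced list and repeat every map the same, suitable number of times. For every $n$, a suitable number of arrays and a suitable finite field, the product placement serves every demand of every subset of users at rate $r_D(e)$.*

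**Lemma 2.** *For $q=1/2$ and every $N$, the profile with $R_1=1/2$ and $R_K=1-2^{1-K}$ for $K\ge2$ is achievable.*

**Lemma 3.** *For every attainable tuple $(R_1,\dots,R_K)$, there are numbers $1\ge g_1\ge\dots\ge g_K$ such that*
$$g_k\ge1-kq,\qquad g_1+\dots+g_k\le R_k\qquad(k\le K),\tag{2}$$
$$\sum_{k=2}^K(k-1)(R_k-p)\ge Kp-1,\tag{3}$$
$$5R_2+4R_4\ge22p-5\qquad(\text{if }K\ge4).\tag{4}$$
*Furthermore, for integers $s\ge1$ and $2\le\mu\le J$ with $sJ\le K$,*
$$\frac{R_{sJ}}s\ge\mu(1-sq)\left(1-\frac12\Big(1-\frac1\mu\Big)^{J-\mu}\right)-c_J\varepsilon,\tag{5}$$
*where $\varepsilon=\max_{1\le a\le\mu}(g_{as}-1+asq)$ and $c_J$ depends only on $J$.*

Finally, we use the algebra $\Lambda=\mathbb F[x_1,\dots,x_m]/(x_1^2,\dots,x_m^2)$. Its degree-$t$ part $\Lambda^t$ has a basis of monomials indexed by the $t$-subsets of $[m]$. In characteristic two, the partial derivatives $\partial_i$ are well defined on $\Lambda$ and obey the product rule, and invertible linear changes of variables are automorphisms. Put $\partial_a=\sum_ia_i\partial_i$.

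Knowing $\partial_kW$ for $W\in\Lambda^t$ means knowing the coefficients whose index contains $k$. This is the placement of Theorem 1. In particular, for $a\ne0$, the rank of $\partial_a$ on $\Lambda^t$ is $(t/m)\dim\Lambda^t$.

### B. Proof of Theorem 3

Let $t=\lfloor mq\rfloor$ and
$$V=V_0\oplus V_1,\qquad V_0=\Lambda^t\otimes P,\qquad V_1=\Lambda^{t+1}\otimes P'.$$
Choose the coordinate spaces $P,P'$ so that $\dim V_1/\dim V=mq-t$. Thus $P'=0$ if $mq$ is an integer.

Let $Q\ge4$ be a power of two. For every nonzero $a\in\mathbb F_Q^m$ and every matrix $A:P\to P'$ over $\mathbb F_Q$, put in the list the map
$$\varphi_{a,A}(u,v)=(\partial_au,\ \partial_av+Au).$$
The term $Au$ is what makes the list balanced when $mq$ is not an integer.

For $\Gamma=\sum_ix_i\otimes A_i$, define the automorphism $\tau_\Gamma(u,v)=(u,v+\Gamma u)$ of $V$, and put $a(\Gamma)=\sum_ia_iA_i$. By the product rule,
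$$\varphi_{a,A}\tau_\Gamma(u,v)=\big(\partial_au,\ \partial_av+(A+a(\Gamma))u+\Gamma\partial_au\big).$$
The last term is determined by the first component. Hence
$$\ker(\varphi_{a,A}\tau_\Gamma)=\ker\varphi_{a,A+a(\Gamma)}.\tag{6}$$
In particular, every $\varphi_{a,A}$ has the rank of $\varphi_{a,0}$, which is
$$\tfrac tm\dim V_0+\tfrac{t+1}m\dim V_1=q\dim V .$$

*The list is $q$-balanced.* Let $\delta(U)$ be the left side of (1) minus the right side. Then
$$\delta(U+U')+\delta(U\cap U')\le\delta(U)+\delta(U').$$
So the minimizers of $\delta$ are closed under sums, and there is a unique largest minimizer $U^*$. It is invariant under every automorphism of $V$ that permutes the list of kernels. These include the changes of variables in $\Lambda$ and the changes of basis in $P$ and $P'$, all over $\mathbb F_Q$. By (6), they also include each $\tau_\Gamma$ defined over $\mathbb F_Q$.

Since $Q>2$, the diagonal changes act on the standard basis vectors of $V$ by pairwise distinct characters. Thus $U^*$ is spanned by standard basis vectors. The permutation matrices act transitively on the basis of $V_0$ and on that of $V_1$. Hence $U^*$ is one of $0,V_0,V_1,V$.

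If $V_1\ne0$, then $V_0$ is not invariant under all $\tau_\Gamma$. If $V_1=0$, then $V_0=V$. Finally, $\delta(0)=\delta(V)=0$, and $\delta(V_1)\ge0$ because $(t+1)/m>q$. So the minimum of $\delta$ is zero, which proves (1).

Lemma 1 now gives the rate $r_D(e)$ for every number of users.

*A second delivery for $K\le m$.* Fix an array index $\mathbf b$, and let $(a^{(k)},A_k)$ label the map used there by the $k$-th active user. Suppose that $a^{(1)},\dots,a^{(K)}$ are linearly independent. Change variables so that $\partial_{a^{(k)}}=\partial_k$, and take $\Gamma=\sum_{k\le K}x_k\otimes A_k$.

By (6), user $k$ knows $\varphi_{a^{(k)},0}(\tau_\Gamma W(\mathbf b))$ for every file. This is its cache in the $m$-user placement of Theorem 1, applied to the transformed entries $\tau_\Gamma W(\mathbf b)$. Let the other $m-K$ users of that placement repeat an existing request. Theorem 1 delivers the transformed entries at rate $r_C(m,e)$, and the users invert $\tau_\Gamma$.

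The vectors are dependent for at most a fraction $m/Q$ of the indices $\mathbf b$. Sending those entries uncoded adds at most $m^2/Q$ to the rate. Letting $Q$ grow completes the proof. ∎

### C. Proof of the Lower Bounds in Theorem 4

Passing to a subsequence of library sizes gives, for every $K$, an attainable tuple with
$$R_k\le G(q)\,r_C(k)\qquad(k\le K).\tag{7}$$
At $q=1/2$ we have $r_C(2)=1/2$ and $r_C(4)=2/3$. Then (4) gives $(5/2+8/3)\,G(1/2)\ge6$, that is, $G(1/2)\ge36/31$.

For general $q$, suppose that $G(q)\le1$.

*Case $q\le1/2$.* Let $m=\lfloor1/q\rfloor\ge2$. Since $mq\le1$,
$$r_C(m)=\sum_{a=1}^m(1-aq).\tag{8}$$
Thus (2) and (7) force $g_a=1-aq$ for $a\le m$. Applying (5) with $s=1$, $\mu=m$ and $J=m+1$ gives
$$R_{m+1}\ge(m+1)p/2 .$$
On the other hand, $1<(m+1)q\le3/2$. So $r_C(m+1)=\mathbb E[(m+1-\tau)/(\tau+1)]$, where $\tau\in\{1,2\}$ has mean $(m+1)q$ and equals $2$ with positive probability. This is strictly less than $\mathbb E[m+1-\tau]/2=(m+1)p/2$, contradicting (7).

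*Case $q>1/2$.* Let $m=\lfloor1/p\rfloor\ge2$ and $\lambda=(m+1)p-1\in(0,1/2]$. For $k\le m$ we have $r_C(k)=p$, so $R_k=p$. Then (3) with $K=m+1$ gives $R_{m+1}\ge p+\lambda/m$. However,
$$r_C(m+1)=\frac{1-\lambda}{m+1}+\frac{2\lambda}m=p+\frac{2\lambda}{m(m+1)}<p+\frac\lambda m,$$
again contradicting (7). ∎

### D. Proof of the Upper Bounds in Theorem 4

Put $\rho_K=r_D(K)/r_C(K)$. Let $w_K=0$ if $\rho_K\le4/3$, and otherwise let
$$w_K=1-\frac1{3(\rho_K-1)} .$$
Suppose that $\sum_Kw_K\le1$. For each $m$, apply Theorem 3 with parameter $m$ to a fraction $w_m$ of every file. Apply Theorem 2 to the rest. Then
$$R_K/r_C(K)\le w_K+(1-w_K)\rho_K\le4/3 .$$

It remains to bound the sum. As functions of $q$, $r_D(K)$ is convex and $r_C(K)$ is linear between the points $t/K$. So a bound $r_D(K)\le c\,r_C(K)$ need only be checked at those points. The rates agree for $t=0$ and $t=K$. For $0<t<K$, their ratio is
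$$(1+1/t)\big(1-(1-t/K)^K\big).$$
This is below $4/3$ for $t\ge3$. For $t=1,2$ it decreases in $K$ and is below $4/3$ at $K=12$. Hence $w_K=0$ for $K\ge12$. Also $w_1=0$, and evaluating $t=1,2$ gives the following upper bounds, valid for all $q$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho_K$ | 1.500 | 1.445 | 1.407 | 1.384 | 1.369 | 1.358 | 1.350 | 1.344 | 1.339 | 1.336 |
| $w_K$ | .334 | .251 | .181 | .132 | .097 | .069 | .048 | .032 | .017 | .008 |

- If $q\ge3/7$, use $r_C(K)\ge Kp/(1+Kq)$, which follows from convexity. It gives $\rho_K\le1+1/(Kq)\le4/3$ for $K\ge7$. Thus $\sum_Kw_K\le0.995$.
- If $q<3/7$, then $\rho_2=1+q^2/(2-3q)<4/3$. Thus $w_2=0$ and $\sum_Kw_K\le0.835$.

This proves $G(N,q)\le4/3$.

For $q=1/2$, mix Lemma 2 with three instances of Theorem 3. The entries below are upper bounds on the rates.

| Scheme | Weight | $R_2$ | $R_4$ | $R_6$ | $R_8$ |
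|---|---|---|---|---|---|
| Lemma 2 | .47 | 1/2 | 7/8 | 31/32 | 127/128 |
| $m=4$ | .15 | 2/3 | 2/3 | 63/64 | 255/256 |
| $m=6$ | .23 | 7/10 | 3/4 | 3/4 | 255/256 |
| $m=8$ | .15 | 5/7 | 4/5 | 4/5 | 4/5 |
| Mixture | | .6032 | .8038 | .8955 | .9649 |

Here $r_C(2t-1)=r_C(2t)=t/(t+1)$. Since profiles are nondecreasing, the ratio is below $1.207$ for all $K\le8$. For $K\ge9$ it is at most $1.2$, because $R_K\le1$ and $r_C(K)\ge5/6$. ∎

### E. Proof of the Limit in Theorem 4

Suppose that $G(q)\to1$ along a sequence $q\to0$. Let $m=\lfloor1/q\rfloor$ and $s=\lfloor1/(6q)\rfloor$, so that $6s\le m\le12s$ for small $q$. Take a tuple satisfying (7) with $K=12s$, and put $\varepsilon_a=g_a-1+aq\in[0,aq]$. By (2) and (8),
$$\sum_{a\le m}\varepsilon_a\le(G(q)-1)\,r_C(m)\le(G(q)-1)/q .$$
Since $g_a$ is nonincreasing, $\varepsilon_{a-i}\ge\varepsilon_a-iq$. So, for each $a\le m$, the left side is at least
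$$\sum_{i=0}^{a-1}\max\{\varepsilon_a-iq,0\}\ge\varepsilon_a^2/(2q).$$
Hence $\varepsilon_a^2\le2(G(q)-1)\to0$, uniformly in $a\le m$.

Apply (5) with $\mu=6$ and $J=12$. Since $sq\to1/6$,
$$\liminf\, qR_{12s}\ge\tfrac56\left(1-\tfrac12(5/6)^6\right)>0.69 .$$
But $12sq\to2$, so $q\,r_C(12s)\to2/3$. This contradicts (7). ∎

### F. Proof of Theorem 5

*Part (a).* Necessity follows from (2), from (3) applied to $(R_1,R_2,R_3)$, and from (4). Lemma 2 and Theorem 3 with $m=4$ give the tuples
$$\left(\tfrac12,\tfrac12,\tfrac34,\tfrac78\right)\quad\text{and}\quad\left(\tfrac12,\tfrac23,\tfrac23,\tfrac23\right).$$
Both satisfy all three constraints with equality. A feasible tuple with $R_2\le2/3$ is therefore coordinatewise at least the mixture with the same $R_2$. One with $R_2>2/3$ is at least the second tuple.

*Part (b).* By (2) and (8), $g_a=1-aq$ for $a\le m$. The bound is then (5) with $s=1$, $\mu=m$ and $J=K$. Lemma 2 meets it for $m=2$.

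*Part (c).* Necessity is (2) and (3). If $Kp\le1$, then $r_C(K)=p$ and Theorem 3 proves sufficiency. Assume $Kp>1$, and for $1\le l<K$ put
$$\epsilon_l=\frac{Kp-1}{\binom K2-\binom l2}.$$
Since $Kp-1\le p$, we have $(K-1)\epsilon_l\le p$. After lowering $R_1$ to $p$, the constraint reads $\sum_l(R_{l+1}-R_l)/\epsilon_l\ge1$. By convexity, it suffices to achieve, for each $l$,
$$R_k=p\quad(k\le l),\qquad R_k=p+\epsilon_l\quad(l<k\le K).$$

Work over $\mathbb F_Q$ with $\Lambda$ in $K$ variables. Split a file into $W'=(u,v)$ and $W''$, where $u$ and $v$ are tuples of elements of $\Lambda^{K-2}$ and $\Lambda^{K-1}$. Give $u,v,W''$ the relative sizes
$$\tbinom K2\epsilon_l,\qquad K\big(p-(K-1)\epsilon_l\big),\qquad\tbinom l2\epsilon_l,$$
which sum to one. User $k$ draws a uniform nonzero vector $a^{(k)}$ and a uniform linear map $A_k$. It stores $\partial_{a^{(k)}}W'$ and $W''+A_kW'$. The kernel of its caching map is
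$$U_k=\{(w,A_kw):w\in U_k'\},\qquad U_k'=\ker\partial_{a^{(k)}} .$$
This kernel has relative dimension $p$, so the memory constraint holds.

As $Q\to\infty$, the vectors of $K$ users are independent with probability tending to one. Theorem 1 then delivers $W'$ at rate $K\epsilon_l+p-(K-1)\epsilon_l=p+\epsilon_l$. Each user recovers $W''$ from its cache.

Now let $l$ users be active. In suitable variables the $U'_k$ are coordinate subspaces. Each pair shares relative dimension $\epsilon_l$, and no coordinate belongs to three of them. So the tuples $(w_k)\in\prod_kU_k'$ with $\sum_kw_k=0$ form a space of the same dimension as $W''$. The uniformly random map $(w_k)\mapsto\sum_kA_kw_k$ is injective on this space with probability tending to one. In that event, the sum $U_1+\dots+U_l$ is direct.

Choose linear maps $\pi_j$ into a common space of relative dimension $p$, with $\pi_j$ bijective on $U_j$ and zero on the other $U_k$. If user $j$ requests file $d_j$, send $\sum_j\pi_jW_{d_j}$. User $k$ knows every file modulo $U_k$. It cancels the terms with $j\ne k$ and recovers $W_{d_k}$. The rate is $p$. ∎

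## V. Conclusions

A decentralized placement can attain the centralized rate for any one chosen number of users while keeping the standard decentralized guarantee for all others. For large libraries it cannot attain the centralized rate for all numbers at once, whatever code is used. The worst-case price $\sup_qG(q)$ lies between $36/31$ and $4/3$. Its exact value is not determined here. Our constructions also use very long files, and the price at moderate file sizes remains open.

## Appendix

### A. Proof of Lemma 1

We use the following standard result on noncommutative rank; see [12].

> Let $\mathcal M$ be a linear space of maps between two vector spaces of the same finite dimension over an infinite field. Suppose that $\dim\sum_{B\in\mathcal M}B(U)\ge\dim U$ for every subspace $U$. Then, for some $d$, the tensor product of $\mathcal M$ with the space of $d\times d$ matrices contains an invertible map.

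*Step 1: a code that one user can read.* By repeating the list, assume that $qL$ is an integer. Let $\mathcal M$ consist of the maps
$$V^{qL}\to\bigoplus_b\varphi_b(V),\qquad(v_i)_i\mapsto\Big(\varphi_b\Big(\sum_ic_{bi}v_i\Big)\Big)_b,$$
where $c$ ranges over the $L\times qL$ matrices. The two spaces have equal dimension.

For $U\subseteq V^{qL}$, let $U'\subseteq V$ be the sum of its coordinate projections. The images of $U$ under $\mathcal M$ span $\bigoplus_b\varphi_b(U')$. By (1), this span has dimension at least $qL\dim U'\ge\dim U$.

The quoted result therefore applies. Tensoring with $d\times d$ matrices amounts to repeating each $\varphi_b$ another $d$ times. After this repetition, and writing $L$ for the new length, some matrix $c$ gives an invertible map. Its column space $C\subseteq\mathbb F^L$ has dimension $qL$, and the map
$$\Phi:\mathbb F^L\otimes V\to\bigoplus_b\varphi_b(V),\qquad(w_b)_b\mapsto(\varphi_b(w_b))_b,$$
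is injective on $C\otimes V$.

*Step 2: a code that a group can read.* An array is an element of $(\mathbb F^L)^{\otimes n}\otimes V$. The caching map $\Phi_k$ of user $k$ applies $\Phi$ to the $k$-th factor and $V$, and leaves the other factors alone.

For a nonempty set $S$ of users, let $\Omega_S$ be the tensor product of their factors. We claim that there is $C_S\subseteq\Omega_S$ of dimension $q\dim\Omega_S$ such that every $\Phi_k$, $k\in S$, is injective on $C_S\otimes V$.

For each $k$, this condition says that a determinant, which is a polynomial in the entries of a generator matrix of $C_S$, does not vanish. The polynomial is nonzero, as the choice $C\otimes\Omega_{S\setminus\{k\}}$ shows. Since $\mathbb F$ is infinite, these finitely many polynomials can be made nonzero together.

*Step 3: delivery.* Write $q=\alpha/(\alpha+\beta)$ with positive integers $\alpha,\beta$. Let a file consist of $\alpha$ arrays, which adds a tensor factor $\mathbb F^\alpha$. Relabel the requested files as $W_1,\dots,W_e$, and let $S_j$ be the set of users requesting $W_j$. Since $\alpha p=\beta q$, there is a linear map
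$$E_j:\mathbb F^\alpha\otimes\Omega_{S_j}\to\mathbb F^\beta\otimes\Omega_{S_j}$$
with kernel $\mathbb F^\alpha\otimes C_{S_j}$ and image $\mathbb F^\beta\otimes C_{S_j}$. Extend it by the identity on the other factors. The server sends
$$X=E_1W_1+\dots+E_eW_e .$$

This vector vanishes when every factor $\Omega_{S_j}$ is reduced modulo $C_{S_j}$. So it lies in a known subspace occupying a fraction $1-p^e$ of a space of $\beta$ arrays. Sending its coordinates in that subspace takes rate $(\beta/\alpha)(1-p^e)=r_D(e)$.

Consider a user $k\in S_j$. For $i\ne j$, the maps $\Phi_k$ and $E_i$ act on different tensor factors and hence commute. The user can therefore compute
$$\Phi_kX-\sum_{i\ne j}E_i(\Phi_kW_i)=\Phi_kE_jW_j .$$
By Step 2, $\Phi_k$ is injective on the image of $E_j$, so the user obtains $E_jW_j$. It is also injective on the kernel of $E_j$. Thus $E_jW_j$ and the cached $\Phi_kW_j$ determine $W_j$. ∎

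### B. Proof of Lemma 2

Let a file be an element $W$ of $\mathbb F_2[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$. User $k$ stores $D_kW$, where
$$D_k=\partial_k+\sum_{i<k}x_i$$
and $x_i$ acts by multiplication. The product rule gives the Clifford relations
$$D_k^2=0,\qquad D_jD_k+D_kD_j=1\ \ (j\ne k),\qquad D_kx_j+x_jD_k=\delta_{jk}.\tag{9}$$
Since $D_k^2=0$, the cache holds at most half of each file.

*Removing the inactive users.* Let $S$ be the active set, with $|S|=K\ge2$. Put
$$\ell_k=\sum_{i<k,\ i\notin S}x_i,\qquad h=\prod_{k\in S}(1+x_k\ell_k).$$
Then $h^2=1$, and $\partial_kh=\ell_kh$ for $k\in S$. Hence $(D_k+\ell_k)(hW)=hD_kW$, which user $k$ knows. The operator $D_k+\ell_k$ has the form of $D_k$ in the active variables alone. Replace each file by $hW$, and treat the coefficient of each monomial in the inactive variables separately. We may then assume $n=K$.

*Delivery.* Each $D_k$ reverses the parity of the degree. So a user knows the images under $D_k$ of the odd part and of the even part of each file separately.

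Let $u_j$ be the odd part of the file requested by user $j$, and send $X=\sum_jx_ju_j$. This is even and has no constant term, so it takes $2^{K-1}-1$ bits. By (9), user $k$ recovers
$$u_k=D_kX+\sum_jx_jD_ku_j .$$

For the even parts $v_j$, put $z=D_1+D_2+x_1+x_2$. By (9), $z^2=1$ and $z$ commutes with every $D_k$. So $zv_j$ is odd, and user $k$ knows $D_kzv_j=zD_kv_j$. The same delivery gives it $zv_k$, and hence $v_k$.

In total, $2^K-2$ bits are sent per $2^K$ bits of a file, which is rate $1-2^{1-K}$. A single user is served by simulating a second one. ∎

### C. Proof of Lemma 3

Relabel the files by a uniform random permutation, and present active users to the server in uniform random order. Condition all entropies on these choices, the seeds and the common randomness. Entropies are then invariant under relabeling users and files.

Let $F\to\infty$ and then $N\to\infty$, along subsequences on which the finitely many normalized entropies below converge. We work with the limits. They satisfy the Shannon inequalities, and the terms from Fano's inequality vanish.

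*Proof of (2).* Let $g_a$ be the limit of $H(W_a\mid Z_{[a]},W_{[a-1]})/F$. By symmetry, it is nonincreasing in $a$. In the chain-rule expansion of
$$H(W_{[N]}\mid Z_{[a]})\ge(1-aq)NF,$$
all but the first $a-1$ terms are at most $H(W_a\mid Z_{[a]},W_{[a-1]})$. Hence $g_a\ge1-aq$.

If $X$ serves the demand $(1,\dots,k)$, then for $a\le k$,
$$H(X\mid Z_{[a-1]},W_{[a-1]})\ge H(W_a\mid Z_{[a]},W_{[a-1]})+H(X\mid Z_{[a]},W_{[a]}).$$
Summing gives $R_k\ge g_1+\dots+g_k$, as in [10, Lemma 2].

*Sweeps.* The other bounds use the following experiment. Among $k$ active users, form $J$ groups of $s$ users, and call the remaining users *idle*. Give each grouped user its own list of $T=\lfloor(N-1)/(sJ)\rfloor$ files, with the lists disjoint and avoiding $W_N$. In round $i\le T$, each grouped user requests the $i$-th file of its list, and each idle user requests $W_N$.

Let $Y$ be the collection of all $T$ signals. Let $B_j$ be the files listed by group $j$, and now let $Z_j$ denote the caches of that group. Measure entropy in units of $sTF$.

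In the limit, the $B_j$ are independent, have entropy one, and determine all caches and signals, since at most $sJ$ files are unlisted. Also
$$H(Y)\le R_k/s,\qquad H(B_j\mid Y,Z_j)=0 .$$
Put $\theta_{a,i}=H(B_i\mid Z_{[a]},B_{[i-1]})$. Its value does not depend on which caches or which blocks are used. The chain rule and the memory constraint give, as above,
$$g_{as}\ge\theta_{a,1}\ge\dots\ge\theta_{a,J},\qquad\sum_{i=1}^J\theta_{a,i}\ge J(1-asq).\tag{10}$$
Since the blocks determine the caches,
$$H(Z_{[a]}\mid B_{[j]})=\sum_{i>j}(1-\theta_{a,i}).\tag{11}$$

Suppose that $s=1$. If a signal $X$ delivers $W_d$ to user $j$, then $H(X\mid Z_j,W_d)\le H(X)-H(W_d\mid Z_j)$. Sum over the rounds, noting that the single file $W_N$ has negligible entropy. This gives
$$H(Y\mid Z_j,B_j)\le R_k-g_1\ \ (j\text{ grouped}),\qquad H(Y\mid Z_j)\le R_k-g_1\ \ (j\text{ idle}).\tag{12}$$

*Proof of (3).* For $k\le K$, let $Y_k$ be the sweep with $s=J=1$ in which user $k$ is grouped and users $1,\dots,k-1$ are idle. Decodability and (10) give $H(Y_k\mid Z_k)\ge p$. By (12), $H(Y_k\mid Z_j)\le R_k-p$ for $j<k$. Therefore
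$$\begin{aligned}
1&\ge\sum_{j=1}^KH(Y_j\mid Y_{j+1},\dots,Y_K)\\
&\ge\sum_{j=1}^K\Big(H(Y_j\mid Z_j)-\sum_{k>j}H(Y_k\mid Z_j)\Big)\\
&\ge Kp-\sum_{k=2}^K(k-1)(R_k-p).
\end{aligned}$$

*Proof of (4).* Take four active users, with $s=1$, $J=3$ and user 4 idle. Write $\theta_i=\theta_{1,i}$. For the caches $Z,Z'$ of any two users,
$$\begin{aligned}
H(Y\mid Z,B_{[j]})+H(Y\mid Z',B_{[j]})&\ge H(Y\mid B_{[j]})-I(Z;Z'\mid B_{[j]})\\
&\ge H(Y\mid B_{[j]})-\sum_{i>j}(1-2\theta_i+g_2),
\end{aligned}\tag{13}$$
where the second step uses (10) and (11).

User 3 decodes $B_3$, so $H(Y\mid B_1,B_2)\ge\theta_3$. Apply (13) with $j=2$ to users 1 and 2, who play symmetric roles:
$$2H(Y\mid Z_2,B_1,B_2)\ge3\theta_3-1-g_2 .$$
User 2 decodes $B_2$, so
$$H(Y\mid B_1)\ge\theta_2+H(Y\mid Z_2,B_1,B_2).$$
Apply (13) with $j=1$ to users 1 and 4, and use (12):
$$2(R_4-g_1)\ge H(Y\mid B_1)-2+2\theta_2+2\theta_3-2g_2 .$$
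These three inequalities combine to
$$4R_4\ge4g_1+6\theta_2+7\theta_3-5-5g_2 .$$
Add $5R_2\ge5g_1+5g_2$, and use $g_1\ge\theta_1\ge\theta_2\ge\theta_3$ and (10):
$$5R_2+4R_4\ge9\theta_1+6\theta_2+7\theta_3-5\ge\tfrac{22}3(\theta_1+\theta_2+\theta_3)-5\ge22p-5 .$$

*Proof of (5).* Take $sJ$ active users, none of them idle, and put $\gamma=sq$. The constants in $O(\varepsilon)$ depend only on $J$. By (10), for $a\le\mu$ and all $i$,
$$1-a\gamma-J\varepsilon\le\theta_{a,i}\le1-a\gamma+\varepsilon .$$
For $a+b\le J$, define
$$f(a,b)=H(Y\mid Z_{[a]},B_{[J-b]})\ge0 .$$

By symmetry and submodularity, $H(Y,Z_{[a]}\mid B_{[J-b]})$ is concave in $a$ on $0\le a\le J-b$. By (11), it equals $f(a,b)+ab\gamma+O(\varepsilon)$ for $a\le\mu$. Hence $f(\cdot,b)$ is within $O(\varepsilon)$ of a concave function on $0\le a\le\min\{\mu,J-b\}$.

Group $J-b$ decodes $B_{J-b}$. Conditioning on its caches and using symmetry, we get, for $b<J$,
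$$f(0,b+1)\ge\theta_{1,J-b}+f(1,b)\ge1-\gamma+f(1,b)-O(\varepsilon).\tag{14}$$

- If $b<J-\mu$, concavity and $f(\mu,b)\ge0$ give $f(1,b)\ge(1-1/\mu)f(0,b)-O(\varepsilon)$. Iterating (14) from $b=0$ yields
$$f(0,J-\mu)\ge\mu(1-\gamma)\big(1-(1-1/\mu)^{J-\mu}\big)-O(\varepsilon).\tag{15}$$

- If $J-\mu\le b<J$, put $a=J-b$ and $\sigma_b=f(0,b)+f(J-b,b)$. Conditioning reduces entropy, so $f(a-1,b+1)\ge f(a-1,b)$. Concavity gives $f(1,b)+f(a-1,b)\ge f(0,b)+f(a,b)-O(\varepsilon)$. With (14), these yield
$$\sigma_{b+1}\ge\sigma_b+1-\gamma-O(\varepsilon).$$

Finally, $\sigma_J=2H(Y)\le2R_{sJ}/s$ and $\sigma_{J-\mu}\ge f(0,J-\mu)$. Hence
$$2R_{sJ}/s\ge\mu(1-\gamma)+f(0,J-\mu)-O(\varepsilon).$$
Substituting (15) proves (5). ∎
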